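# Feasible Sets of Vector Quasi-Variational Inequality Problems Over Product Sets When the Constraint Map Has Open Fibres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Schaible and Yao solve vector quasi-variational inequality problems over a finite product $K$ of convex sets. They assume that the constraint map is a product of maps with nonempty convex values and compactly open fibres, and that its fixed points form a compactly closed set, the feasible set. We ask which constraints this assumption allows. Suppose that, as in Debreu's model, no player's constraint depends on that player's own variable, and that $K$ is compact or a standard coercivity condition holds. We show that the problem is then an ordinary variational inequality over a fixed product set, whatever the operator. Without these two restrictions, a nonempty convex feasible set must still be a product. Both results hold in arbitrary topological vector spaces. For compact $K$ in a normed space we characterize all feasible sets: a nonempty closed set $S$ occurs if and only if it is locally rectangular and $K\setminus O$ has Euler characteristic one for every component $O$ of $K\setminus S$. In that setting, for relatively maximal pseudomonotone operators, each component of $S$ with nonzero Euler characteristic contains a solution.

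**Key words:** Debreu type constraints, Euler characteristic, fixed point sets, open fibres, product sets, vector quasi-variational inequalities.

## 1. Introduction and Model Formulation

A quasi-variational inequality differs from a variational inequality in that its constraint set moves with the unknown. Over product sets the main example is Debreu's equilibrium problem [7], where the choices open to a player depend on the strategies of the others. Rosen's shared convex constraints [13] are the best known case.

Ansari, Schaible and Yao [1] studied vector problems of this kind without continuity assumptions on the operator. Their constraint map has convex values, compactly open fibres and a compactly closed set of fixed points; see also Ding [8]. Other existence theorems use lower semicontinuous constraint maps [4–6], or require feasibility only for the closure of the constraint map [15].

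It seems not to have been asked which constraints satisfy the assumption of [1]. The two closest facts that we know point in opposite directions. It is folklore that a map with open fibres and closed graph on a convex set is constant, since each fibre is open and closed. On the other hand, every nonempty closed subset of a convex set in a normed space is the fixed point set of a continuous self-map [12, 14]. Under the assumption of [1] the graph need not be closed and the map need not be constant.

In this paper we answer the question. Section 3 shows that, under the coercivity condition (C) below, the assumption excludes every coupled problem of Debreu type. It also excludes every nonempty convex feasible set that is not a product. Section 4 characterizes all feasible sets when the factors are compact convex subsets of normed spaces. In the same setting, Section 5 shows that the problem is locally an ordinary variational inequality outside a nowhere dense part of the feasible set, and locates solutions in individual components of that set.

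Let $I=\{1,\dots,m\}$. For $i\in I$ let $K_i$ be a nonempty convex subset of a real topological vector space $X_i$, and put $K=\prod_{i\in I}K_i$. We write $(y_i,x_{-i})$ for the point obtained from $x$ by replacing $x_i$ with $y_i$. Given maps $A_i\colon K\to 2^{K_i}$, set
$$A(x)=\prod_{i\in I}A_i(x),\qquad \mathcal F=\{x\in K: x\in A(x)\}.$$
We call $\mathcal F$ the *feasible set*. A set is *compactly open* (*compactly closed*) if its trace on every compact set is relatively open (closed). We call $A$ *admissible* if it satisfies the standing assumption of [1, Section 3]:

- **(A1)** every $A_i(x)$ is nonempty and convex;
- **(A2)** every fibre $A_i^{-1}(y_i)=\{x\in K:y_i\in A_i(x)\}$ is compactly open;
- **(A3)** $\mathcal F$ is compactly closed.

We say that $A$ is *of Debreu type* if, for every $i$, the set $A_i(x)$ does not depend on $x_i$. The part of the coercivity condition of [1] that concerns $A$ is the following. It is automatic when $K$ is compact.

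- **(C)** There are a compact set $D\subseteq K$ and $\tilde y\in K$ such that $\tilde y\in A(x)$ for all $x\in K\setminus D$.

Let $Y$ be a real topological vector space and $C\ne Y$ a closed convex cone with nonempty interior. Let $f_i\colon K\to L(X_i,Y)$ take values in the continuous linear maps, and write $\langle f(x),v\rangle=\sum_i\langle f_i(x),v_i\rangle$. The basic problems of [1] are
$$\text{(VQVIP)}\quad\text{find }\bar x\in\mathcal F\text{ with }\langle f(\bar x),y-\bar x\rangle\notin-\operatorname{int}C\quad\forall y\in A(\bar x),$$
$$\text{(SVQVIP)}\quad\text{find }\bar x\in\mathcal F\text{ with }\langle f_i(\bar x),y_i-\bar x_i\rangle\notin-\operatorname{int}C\quad\forall y_i\in A_i(\bar x),\ i\in I.$$
When $A$ has a constant value $B$, we speak of the *ordinary problem over $B$*.

## 2. Preliminaries and Basic Results

DEFINITION 2.1. A *box* is a product $\prod_i B_i$ of nonempty convex sets $B_i\subseteq K_i$. For nonempty $E\subseteq K$, the smallest box containing $E$ is denoted by $\operatorname{box}E$. It is the product of the convex hulls of the projections of $E$. Thus $\operatorname{box}\{x,y\}=\prod_i[x_i,y_i]$, whereas $[x,y]$ denotes the ordinary segment.

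REMARK 2.1. Let $A$ be admissible, $T$ compact and $\gamma\colon T\to K$ continuous. Then $\{t:y_i\in A_i(\gamma(t))\}$ and $\{t:y\in A(\gamma(t))\}$ are open, and $\{t:\gamma(t)\in\mathcal F\}$ is closed. This applies to every affine map from a polytope, with its Euclidean topology, into $K$. We use it without further mention.

LEMMA 2.1. *Let $A$ be admissible, $x\in\mathcal F$, $y\in K$ and $w\in\operatorname{box}\{x,y\}$. If $y\in A(z)$ for all $z\in[x,w]$, then $w\in\mathcal F$. In particular, if $y\in A(x)$, then $x+t(y-x)\in\mathcal F$ for all small $t>0$.*

*Proof.* Put $x(t)=x+t(w-x)$. By (A3) there is a largest $\tau\in[0,1]$ with $x(\tau)\in\mathcal F$. Suppose that $\tau<1$. By (A2), $x(\tau)\in A(x(t))$ for $t$ slightly larger than $\tau$. The box $A(x(t))$ also contains $y$, and $x_i(t)\in[x_i(\tau),y_i]$ for every $i$. Hence $x(t)\in A(x(t))$, contrary to the choice of $\tau$. The last assertion follows from the first and (A2). □

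We recall the fixed point index; see [10]. Let $Q$ be a compact metric absolute neighbourhood retract (ANR). Compact convex subsets of normed spaces are examples, and so are compact retracts of their open subsets. The rational homology of $Q$ is finite-dimensional, so its Euler characteristic $\chi(Q)$ is defined. If $V\subseteq Q$ is open and $g\colon V\to Q$ is continuous with compact fixed point set, the integer $\operatorname{ind}(g,V)$ has the following properties.

1. If finitely many disjoint open sets $V_k\subseteq V$ contain all fixed points, then $\operatorname{ind}(g,V)=\sum_k\operatorname{ind}(g,V_k)$. A map without fixed points has index zero.
2. The index is invariant under homotopies whose fixed points stay in a compact subset of $V$.
3. $\operatorname{ind}(g,Q)$ is the Lefschetz number. It equals $1$ if $Q$ is nonempty and convex, and $\chi(Q)$ if $g$ is homotopic to the identity.
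4. If $g(V)$ lies in a compact ANR $Q'\subseteq Q$, the restriction $V\cap Q'\to Q'$ has the same index. Hence a retraction of $V$ onto a compact subset $M$ has index $\chi(M)$.
5. If $Q\subseteq\mathbb R^n$ and $V$ is open in $\mathbb R^n$, the index is the Brouwer degree of $\mathrm{id}-g$ on $V$.

We shall use the following theorem of Hopf. For $n\ge2$ it follows from the extension theorem in [11, Chapter 3, §6], applied to a compact connected smooth domain around the zeros. For $n=1$ it is elementary.

THEOREM 2.1. *Let $\Omega\subseteq\mathbb R^n$ be open and connected, and let $u\colon\Omega\to\mathbb R^n$ be continuous, with compact zero set and degree zero. Then some continuous map $\Omega\to\mathbb R^n\setminus\{0\}$ agrees with $u$ outside a compact subset of $\Omega$.*

We need the corresponding statement for convex sets of any dimension.

LEMMA 2.2. *Let $K$ be a compact convex set in a normed space, $O\subseteq K$ relatively open and connected, and $g\colon K\to K$ continuous. Suppose that the fixed points of $g$ in $O$ form a compact set $Z$ and that $\operatorname{ind}(g,O)=0$. Then some continuous $h\colon K\to K$ has no fixed point in $O$ and agrees with $g$ outside a compact subset of $O$.*

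*Proof.* We may assume that $Z\neq\emptyset$. Then $K$ is not a singleton, by property 3. Cover $Z$ by finitely many open balls of $K$ with closures in $O$, and link them by chains of such balls. Their union $W$ is connected, and $\overline W\subseteq O$. Choose a continuous $\theta\colon K\to[0,1]$ that equals $1$ on $\overline W$ and has compact support $\Sigma\subseteq O$. Choose $\eta>0$ with $\|x-g(x)\|\ge\eta$ on $\Sigma\setminus W$.

Let $P\subseteq K$ be a polytope of positive dimension that contains an $\eta/2$-net of $K$, a point of each of our balls, and a point of each nonempty intersection of two of them. These balls and intersections then meet the relative interior $\operatorname{ri}P$. Hence $\Omega=W\cap\operatorname{ri}P$ is a connected open subset of the affine hull of $P$.

A Schauder projection, followed by a slight contraction of $P$, gives a continuous $\pi\colon K\to\operatorname{ri}P$ with $\|\pi(x)-x\|<\eta$. Put
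$$g_1=\theta\,(\pi\circ g)+(1-\theta)g.$$
The linear homotopy from $g$ to $g_1$ has no fixed point in $O\setminus W$. So the fixed points of $g_1$ in $O$ form a compact subset of $\Omega$. By properties 1, 2, 4 and 5, $\mathrm{id}-g_1$ has degree zero on $\Omega$.

Theorem 2.1 gives a map $v$ without zeros on $\Omega$ that equals $\mathrm{id}-g_1$ outside a compact set $\Gamma\subseteq\Omega$. Choose a continuous $\lambda\colon\Omega\to(0,1]$ that equals $1$ outside a compact subset of $\Omega$ and is so small on $\Gamma$ that $x-\lambda(x)v(x)\in P$ there. Outside $\Gamma$ this point belongs to $P$ by convexity.

On the closed set $(\overline W\setminus W)\cup(\overline W\cap P)$, define $h=\mathrm{id}-\lambda v$ on $\Omega$ and $h=g_1$ elsewhere. This is a continuous map into $P$ without fixed points. Extend it to a map $\overline W\to P$ by Tietze's theorem. No fixed point is created, because it would have to lie in $P$. Finally put $h=g_1$ outside $W$. □

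## 3. Constraints of Debreu Type and Convex Feasible Sets

In this section the $X_i$ are arbitrary topological vector spaces.

LEMMA 3.1. *Let $A$ be admissible, and suppose that for some $i$ the set $A_i(x)$ does not depend on $x_i$. Then*
$$A_i(x)=\{y_i\in K_i:(y_i,x_{-i})\in\mathcal F\}\qquad\forall x\in\mathcal F,\tag{1}$$
*and $A_i$ is constant on each path component of $\mathcal F$.*

*Proof.* If $(y_i,x_{-i})\in\mathcal F$, then $y_i\in A_i(y_i,x_{-i})=A_i(x)$. Conversely, let $x\in\mathcal F$ and $y_i\in A_i(x)$, and put $x(t)=(x_i+t(y_i-x_i),x_{-i})$. Since $x_i(t)\in A_i(x)=A_i(x(t))$, we have
$$\{t\in[0,1]:x(t)\in\mathcal F\}=\bigcap_{j\ne i}\{t\in[0,1]:x_j\in A_j(x(t))\}.$$
The left side is closed and contains $0$, and the right side is open. Hence both equal $[0,1]$, which proves (1).

Now let $\gamma$ be a path in $\mathcal F$ and $y_i\in K_i$. By (1), the open set $\{t:y_i\in A_i(\gamma(t))\}$ equals the closed set $\{t:(y_i,\gamma_{-i}(t))\in\mathcal F\}$. It is therefore empty or all of $[0,1]$. □

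THEOREM 3.1. *Let $A$ be admissible and of Debreu type.*

*(i) Each path component $B$ of $\mathcal F$ is a box, and $A(x)=B$ for all $x\in B$.*

*(ii) If (C) holds, then $\mathcal F$ is a single box, and $A(x)=\mathcal F$ for all $x\in\mathcal F$.*

*Proof.* (i) Let $S$ be a path component. By Lemma 3.1, $A$ has a constant value $B$ on $S$, and $S\subseteq B$ because $S\subseteq\mathcal F$. If $x\in S$ and $y_i\in B_i$, then by (1) the segment from $x$ to $(y_i,x_{-i})$ lies in $\mathcal F$, hence in $S$. Changing one coordinate at a time, we obtain $B\subseteq S$.

(ii) Finitely many fibres $A^{-1}(y)$ cover $D$. Adding $\tilde y$, we obtain a finite set $E\subseteq K$ that meets $A(x)$ for every $x\in K$. By (i), $E$ meets every path component of $\mathcal F$. So there are finitely many of them, say $B^1,\dots,B^q$ with $q\ge0$. Choose $b^k\in B^k\cap E$.

The polytope $P=\operatorname{conv}E$ is covered by the open sets
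$$V_k=P\cap A^{-1}(b^k)\quad(1\le k\le q),\qquad W_y=(P\cap A^{-1}(y))\setminus\mathcal F\quad(y\in E).$$
As in Browder [3], take a partition of unity $\{\varphi_k,\psi_y\}$ whose closed supports lie in these sets, and put
$$s(x)=\sum_k\varphi_k(x)b^k+\sum_{y\in E}\psi_y(x)y\in A(x)\cap P.$$
All fixed points of $s$ belong to $\mathcal F$. By (i), a point of $B^k\cap P$ lies in no member of the cover except $V_k$, so $s\equiv b^k$ near it. Hence the fixed points of $s$ are exactly $b^1,\dots,b^q$, and each has index $1$ by property 4. Properties 1 and 3 give $q=1$. □

COROLLARY 3.1. *Let $A$ be admissible and of Debreu type, and let (C) hold. Then, for every $f$, the problems (VQVIP) and (SVQVIP) have the same solutions as the corresponding ordinary problems over the box $\mathcal F$.*

The same holds for the Minty type and multivalued problems of [1], and for Debreu's equilibrium problem itself, since they involve $A$ only at its fixed points.

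EXAMPLE 3.1. Let $K=[0,1]^2$.

(a) Put $A_2\equiv[0,\frac12]$. Put $A_1(x)=[0,\frac12]$ if $x_2\le\frac12$, and $A_1(x)=[0,1]$ otherwise. Then $A$ is admissible and of Debreu type, but it is not constant on $K$.

(b) Put $A_i(x)=\{y_i\in[0,1]:y_i+x_{3-i}\le\frac32\}$. Then (A1) and (A3) hold. With the strict inequality, (A1) and (A2) hold. In neither case is $\mathcal F$ a box, so neither (A2) nor (A3) can be dropped from Theorem 3.1.

REMARK 3.1. The wording of [1, Theorem 3.1] might be read as imposing coercivity only at those $x\notin D$ for which $\tilde y\in A(x)$. Its proof needs (C), and the weaker reading does not even give $\mathcal F\neq\emptyset$. To see this, take $K=Y=\mathbb R$, $C=[0,\infty)$, $A(x)=(x,\infty)$, $f\equiv-1$, $D=\{0\}$ and $\tilde y=0$.

One might try to model a shared convex constraint by letting $A_i$ depend on $x_i$. The next result shows that this cannot succeed.

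THEOREM 3.2. *Let $A$ be admissible. If $\mathcal F$ is nonempty and convex, then it is a box. In that case every solution of the ordinary problem over $\mathcal F$ solves (VQVIP).*

*Proof.* Let $x,y\in\mathcal F$ and put $\gamma(t)=(x_i+t_i(y_i-x_i))_{i\in I}$ for $t\in[0,1]^m$. The set $T=\gamma^{-1}(\mathcal F)$ is closed and convex, and it contains $\mathbf 0$ and $\mathbf 1=(1,\dots,1)$.

Suppose that $c\in[0,1]^m\setminus T$, and let $a\in T$ be nearest to $c$ in the Euclidean norm. Choose $i$ with $a_i\ne c_i$. Put $e=\mathbf 1$ if $a_i<c_i$, and $e=\mathbf 0$ otherwise. For small $\varepsilon>0$ we have $b=a+\varepsilon(e-a)\in T$, and $\gamma(a)\in A(\gamma(t))$ whenever $\|t-a\|_\infty\le\varepsilon$. Put $a'=(b_i,a_{-i})$. Lemma 2.1, applied with $\gamma(b),\gamma(a),\gamma(a')$ in the roles of $x,y,w$, gives $a'\in T$. For small $\varepsilon$, however, $a'$ is nearer to $c$ than $a$ is. This is a contradiction.

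Hence $\operatorname{box}\{x,y\}\subseteq\mathcal F$ for all $x,y\in\mathcal F$. Since $I$ is finite, $\mathcal F$ is the product of its projections. The last assertion follows from the second part of Lemma 2.1, because $-\operatorname{int}C$ is invariant under positive scaling. □

## 4. Characterization of Feasible Sets

In Sections 4 and 5, each $K_i$ is a nonempty compact convex subset of a normed space. We use the norm $\|x\|=\max_i\|x_i\|$, so that the balls $N(y,r)=\{x\in K:\|x-y\|<r\}$ are boxes. An admissible map now has open fibres and a closed feasible set. By [3] it has a continuous selection, and $\mathcal F\neq\emptyset$.

DEFINITION 4.1. A set $S\subseteq K$ is *locally rectangular* if for each $y\in S$ there is $r(y)>0$ such that
$$\operatorname{box}\{x,y\}\subseteq S\qquad\forall x\in S\cap N(y,r(y)).\tag{2}$$

For $m=1$ this says that $S$ is locally star-shaped about each of its points. In the next three lemmas $S$ is nonempty, closed and locally rectangular, with fixed radii $r(y)$. We put
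$$d(x)=\operatorname{dist}(x,S),\qquad E(x)=\{y\in S:\|x-y\|<r(y)/2\},\qquad U=\{x\in K:E(x)\ne\emptyset\}.$$
Then $U$ is an open neighbourhood of $S$. For $x\in U$ let $G(x)=\operatorname{box}E(x)$.

LEMMA 4.1. *$G(x)\subseteq S$ for all $x\in U$.*

*Proof.* It suffices to show that $\operatorname{box}\{y^1,\dots,y^p\}\subseteq S$ for $y^1,\dots,y^p\in E(x)$. We use induction on $p$, the case $p=1$ being clear. Number the points so that $r=r(y^p)$ is the largest radius. The box $B=\operatorname{box}\{y^1,\dots,y^{p-1}\}$ lies in $S$ by induction, and $B\subseteq N(x,r/2)\subseteq N(y^p,r)$. By (2),
$$\operatorname{box}\{y^1,\dots,y^p\}=\bigcup_{z\in B}\operatorname{box}\{z,y^p\}\subseteq S.\qquad\square$$

LEMMA 4.2. *There is a continuous retraction $\rho\colon U\to S$ with $\rho(x)\in G(x)$ for all $x\in U$.*

*Proof.* We adapt Dugundji's construction [9]. Put
$$\delta(x)=\operatorname{dist}(x,E(x)),\qquad\mu(t)=\sup\{\delta(x):x\in U,\ d(x)\le t\}.$$
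For $\eta>0$ the set $\{\delta<\eta\}=\bigcup_{y\in S}N(y,\min\{\eta,r(y)/2\})$ is a neighbourhood of the compact set $S$. Hence $\mu(t)\to0$ as $t\to0$.

For $a\in U\setminus S$ choose $y^a\in E(a)$ with $\|a-y^a\|<2\delta(a)$. The open sets
$$V_a=N(y^a,r(y^a)/2)\cap N(a,d(a)/2)$$
cover $U\setminus S$. Take a locally finite partition of unity $\{\varphi_a\}$ subordinate to them. Put $\rho(x)=\sum_a\varphi_a(x)y^a$ on $U\setminus S$, and $\rho(x)=x$ on $S$. Then $\rho(x)\in G(x)\subseteq S$.

If $x\in V_a$, then $d(a)<2d(x)$, and so $\|x-y^a\|\le d(x)+2\mu(2d(x))$. The same bound holds for $\|x-\rho(x)\|$, which proves continuity at the points of $S$. □

LEMMA 4.3. *Let $O$ be a union of components of $K\setminus S$. Then $K\setminus O$ is a compact ANR. If $g\colon K\to K$ is continuous and equals $\rho$ near $S$, then its fixed points in $O$ form a compact set, and*
$$\operatorname{ind}(g,O)=1-\chi(K\setminus O).\tag{3}$$

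*Proof.* Such maps $g$ exist. Indeed, let $\theta\colon K\to[0,1]$ be continuous, equal to $1$ near $S$ and supported in $U$. For any continuous $g_0\colon K\to K$ we may take
$$g=\theta\rho+(1-\theta)g_0.\tag{4}$$

Now let $g=\rho$ on an open set $V$ with $S\subseteq V\subseteq U$. Since $K$ is locally connected, both $O$ and $O'=K\setminus(S\cup O)$ are open. The closed sets $S\cup O$ and $M=K\setminus O$ cover $K$ and meet in $S$. So the map $g'$ that equals $g$ on the first and the identity on the second is continuous. It retracts the open set $V\cup O'$ onto $M$, which is therefore a compact ANR.

The map $g$ has no fixed point in $V\setminus S$. Hence its fixed points in $O$ are those in the compact set $K\setminus(V\cup O')$, and they form a compact set $Z$. The fixed point set of $g'$ is the disjoint union of $M$ and $Z$. Properties 1, 3 and 4 give $1=\chi(M)+\operatorname{ind}(g,O)$. □

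THEOREM 4.1. *For each $i\in I$ let $K_i$ be a nonempty compact convex subset of a normed space, and let $S\subseteq K$ be nonempty and closed. Then $S$ is the feasible set of an admissible map if and only if*

*(i) $S$ is locally rectangular, and*

*(ii) $\chi(K\setminus O)=1$ for every component $O$ of $K\setminus S$.*

*In that case $S$ is a compact ANR and $\chi(S)=1$.*

*Proof. Necessity.* Let $S=\mathcal F$ for an admissible $A$. For $y\in S$ the open set $A^{-1}(y)$ contains $y$, so we can choose $r(y)>0$ with
$$N(y,r(y))\subseteq A^{-1}(y).\tag{5}$$
Since balls are boxes, Lemma 2.1 gives (2), and (i) holds.

By (5) we have $E(x)\subseteq A(x)$, and hence $\rho(x)\in G(x)\subseteq A(x)$ on $U$. In (4) take for $g_0$ a continuous selection of $A$. Then $g$ is also a selection of $A$, so it has no fixed point outside $S$. Now (3) gives (ii). Taking $O=K\setminus S$ in Lemma 4.3 gives the last assertion.

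*Sufficiency.* Take $g$ as in (4). By Lemma 4.3, its fixed points outside $S$ form a compact set, so they lie in finitely many components of $K\setminus S$. By (ii) and (3), $g$ has index zero on each of these. Applying Lemma 2.2 to each in turn, we obtain a continuous $s\colon K\to K$ whose fixed point set is exactly $S$ and which equals $\rho$ on an open set $V$ with $S\subseteq V\subseteq U$.

The function $\varepsilon(x)=\min\{d(x),\|x-s(x)\|\}$ is continuous, and it is positive exactly outside $S$. With the convention $N(y,0)=\emptyset$, define
$$H(x)=\begin{cases}E(x)\cup N(s(x),\varepsilon(x)),&x\in V,\\ N(s(x),\varepsilon(x)),&x\notin V,\end{cases}\qquad A(x)=\operatorname{box}H(x).$$
The map $H$ has nonempty values and open fibres, so (A1) holds. Each $y_i\in A_i(x)$ is a convex combination of the $i$th coordinates of finitely many points of $H(x)$. These points belong to $H(x')$ for all $x'$ near $x$, so (A2) holds.

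It remains to show that $\mathcal F=S$, which also gives (A3). If $x\in S$, then $x\in E(x)\subseteq A(x)$. If $x\notin V$, then $A(x)=N(s(x),\varepsilon(x))$ does not contain $x$. Finally let $x\in V\setminus S$. Since $s(x)=\rho(x)\in G(x)$, the box
$$\{y\in K:\operatorname{dist}(y,G(x))<\varepsilon(x)\}$$
contains $H(x)$, and hence $A(x)$. It does not contain $x$, because $G(x)\subseteq S$ and $\varepsilon(x)\le d(x)$. □

REMARK 4.1. Theorem 4.1 involves only the topology and the convex structure of the $K_i$. It therefore holds for metrizable compact convex sets in Hausdorff locally convex spaces, which embed affinely in $\ell^2$. Weakly compact convex subsets of separable Banach spaces, with the weak topology, are included.

For scalar variables the answer becomes combinatorial.

COROLLARY 4.1. *Let every $K_i$ be a compact interval. A nonempty set $S\subseteq K$ is the feasible set of an admissible map if and only if it is a finite union of closed boxes and $\chi(K\setminus O)=1$ for every component $O$ of $K\setminus S$.*

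*Proof.* A finite union of closed boxes is locally rectangular: choose $r(y)$ so that $N(y,r(y))$ misses those of the boxes that do not contain $y$.

Conversely, let $S$ be closed and locally rectangular, and fix $y\in S$. For each $\sigma\in\{-1,0,1\}^m$ that is the sign vector of $x-y$ for some $x\in S\cap N(y,r(y))$, choose one such point $x^\sigma$. By (2), the closed boxes $\operatorname{box}\{x^\sigma,y\}$ lie in $S$. They cover $S\cap N(y,r')$ if $r'>0$ is smaller than $r(y)$ and all the nonzero numbers $|x_i^\sigma-y_i|$. By compactness, $S$ is a finite union of closed boxes. Now apply Theorem 4.1. □

COROLLARY 4.2. *Up to homeomorphism, the feasible sets of admissible maps on finite products of compact intervals are exactly the finite polyhedra of Euler characteristic one.*

*Proof.* One direction follows from Corollary 4.1 and Theorem 4.1. For the other, realize the polyhedron as a subcomplex of the standard simplex in $\mathbb R^n$. The map $x\mapsto x/\max_jx_j$ sends it homeomorphically onto a union $S'$ of faces of $[0,1]^n$. The complement of $S=S'\times\{0\}$ in $K=[0,1]^{n+1}$ is connected. The condition in Corollary 4.1 therefore reduces to $\chi(S)=1$. □

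The following example shows that (ii) in Theorem 4.1 cannot be replaced by $\chi(S)=1$.

EXAMPLE 4.1. Let $K=[-2,2]^2$, and let $S$ consist of the boundary of $[-1,1]^2$ and one further point $p$. Then $\chi(S)=1$ wherever $p$ lies. If $p$ is inside the square, the two sets $K\setminus O$ are a square and the disjoint union of an annulus and a point. Hence $S$ is a feasible set. If $p$ is outside, one of the sets $K\setminus O$ is an annulus, and $S$ is not a feasible set.

## 5. Solutions of (VQVIP) and (SVQVIP)

Section 4 shows that admissible problems need not be ordinary ones. Locally, however, the difference is confined to a nowhere dense part of $\mathcal F$.

THEOREM 5.1. *Let the $K_i$ be compact convex subsets of normed spaces and let $A$ be admissible. Every nonempty relatively open subset of $\mathcal F$ contains a nonempty relatively open set $R$ with the following property. There is a closed box $B$ with $R\subseteq B\subseteq\mathcal F$ such that, for every $f$, a point of $R$ solves (VQVIP) if and only if it solves the ordinary problem over $B$.*

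*Proof.* Choose radii as in (5) and put $E_n=\{y\in\mathcal F:r(y)>1/n\}$. By Baire's theorem there are $n$, $a\in\mathcal F$ and $0<\varepsilon<1/(2n)$ such that $R=\mathcal F\cap N(a,\varepsilon)$ lies in the given set and $E_n\cap R$ is dense in $R$. Let $B$ be the closure of $\operatorname{box}(E_n\cap R)$. Since $E_n\cap R\subseteq E(a)$, Lemma 4.1 gives $R\subseteq B\subseteq\mathcal F$.

Let $x\in R$. By (5) we have $E_n\cap R\subseteq A(x)$, so $B\subseteq\overline{A(x)}$. If $y\in A(x)$, then $x+t(y-x)\in R\subseteq B$ for small $t>0$, by Lemma 2.1. Thus $A(x)-x$ and $B-x$ generate the same closed cone. Since $\{v:\langle f(x),v\rangle\notin-\operatorname{int}C\}$ is a closed cone, it contains one of these two sets exactly when it contains the other. □

The relatively maximal pseudomonotone families of [1, Definition 2.1] satisfy, for all $x,y\in K$,

- **(M1)** if $\langle f(y),y-x\rangle\in-\operatorname{int}C$, then $\langle f(x),y-x\rangle\in-\operatorname{int}C$;
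- **(M2)** if $\langle f(x),y-x\rangle\in-\operatorname{int}C$, then $\langle f(z),z-x\rangle\in-\operatorname{int}C$ for some $z\in\operatorname{box}\{x,y\}$.

For compact sets in normed spaces, the next theorem sharpens [1, Theorem 3.1]. It locates solutions, and it needs (M1) and (M2) only inside one component of $\mathcal F$. The use of a nonzero Euler characteristic to obtain equilibria is classical; see [2].

THEOREM 5.2. *Let the $K_i$ be compact convex subsets of normed spaces and let $A$ be admissible. Then $\mathcal F$ has finitely many components, and their Euler characteristics add up to one. Let $S$ be a component with $\chi(S)\ne0$, and suppose that (M1) and (M2) hold whenever $\operatorname{box}\{x,y\}\subseteq S$. Then $S$ contains a common solution of (VQVIP) and (SVQVIP).*

*Proof.* By Theorem 4.1, $\mathcal F$ is a compact ANR with $\chi(\mathcal F)=1$. This gives the first assertion and shows that $S$ is a compact ANR.

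Suppose that $S$ contains no solution of (VQVIP), and fix $x\in S$. There is $y\in A(x)$ with $\langle f(x),y-x\rangle\in-\operatorname{int}C$. Choose a ball $N_x$ about $x$ inside $A^{-1}(x)\cap A^{-1}(y)$. Moving $y$ towards $x$ along the segment, we may assume that $y\in N_x$. Then
$$\operatorname{box}\{x,y\}\subseteq N_x\cap A(w)\qquad\forall w\in N_x.$$
In particular this box lies in $\mathcal F$, hence in $S$. By (M2) it contains a point $z^x$ such that
$$V_x=\{w\in S\cap N_x:\langle f(z^x),z^x-w\rangle\in-\operatorname{int}C\}$$
is an open neighbourhood of $x$ in $S$. For $w\in V_x$, Lemma 2.1 gives $\operatorname{box}\{w,z^x\}\subseteq S$. Hence $\langle f(w),z^x-w\rangle\in-\operatorname{int}C$ by (M1).

Take a finite partition of unity $\{\varphi_x\}$ on $S$ with closed supports in the sets $V_x$, and put $s(w)=\sum_x\varphi_x(w)z^x$. Then $\langle f(w),s(w)-w\rangle\in-\operatorname{int}C$, so $s(w)\ne w$ for all $w\in S$.

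By compactness there is $\delta>0$ such that $N(w,\delta)\subseteq N_x$ whenever $\varphi_x(w)>0$. Thus $s(w)\in A(w')$ for all $w'\in N(w,\delta)$. Fix $\tau\in(0,1]$ with $\tau\operatorname{diam}K<\delta$. By Lemma 2.1, the points
$$g_t(w)=w+t(s(w)-w),\qquad0\le t\le\tau,$$
belong to $\mathcal F$, and hence to $S$. So $g_\tau\colon S\to S$ is homotopic to the identity and has no fixed point. Properties 1 and 3 give $\chi(S)=0$, a contradiction.

Hence $S$ contains a solution $\bar x$ of (VQVIP). Testing with the points $(y_i,\bar x_{-i})$, as in [1, Lemma 2.1], shows that it solves (SVQVIP). □

REMARK 5.1. The restrictions found here arise from imposing (A2) and (A3) on the same map. They do not apply to the theorems of [4–6] or [15]. Example 3.1(b) shows that coupled constraints return as soon as (A2) is weakened to lower semicontinuity, or (A3) is imposed only on the map $x\mapsto\overline{A(x)}$.
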